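\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\eps}{\epsilon}

\title{How Many Rounds Does Linear Speedup Need\\ in Distributed Min-Max Training?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed methods for training generative adversarial networks are usually justified by a linear speedup: $M$ workers finish $M$ times sooner than one. We study how far this can go for stochastic monotone variational inequalities in dimension $d$. Let $T_0$ be the number of rounds that mini-batch gradient methods use with an unlimited batch size. When noise dominates the cost of a single worker, we prove that every algorithm with linear speedup needs $\tilde\Omega(\min\{T_0,d^{7/5}\})$ rounds, even with uncompressed messages and unlimited computation. Earlier lower bounds for highly parallel methods stop at $\sqrt d$. Mini-batching therefore remains optimal beyond the $\tilde O(d)$ rounds in which a cutting-plane method solves the noiseless problem. For convex-concave losses we prove a bound of $\tilde\Omega(\min\{T_0,d\})$, which separates min-max problems from convex minimization. Conversely, we give an algorithm with quantized gradients that attains linear speedup in $\tilde O(d^2)$ rounds, however large $T_0$ is.
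\end{abstract}

\section{Introduction}

Training a generative adversarial network (GAN)~\cite{gan} means solving a min-max problem from noisy gradients. The work is commonly divided among $M$ workers that synchronize through a server. Chen, Yang, Shen and Pang~\cite{dqgan} combine optimistic mirror descent with quantization and error feedback for this purpose, and state a linear speedup for bounded, Lipschitz, pseudomonotone operators. Beznosikov et al.~\cite{masha} give further guarantees for compressed methods.

A linear speedup cannot continue indefinitely. Consider a monotone operator with Lipschitz constant $L$ and norm at most $G$, on a ball of radius $D$. For accuracy $\eps$, the guarantees of mini-batch methods stop improving at
\begin{equation}\label{eq:T0}
T_0=\min\{LD^2/\eps,\ G^2D^2/\eps^2\}
\end{equation}
rounds. In very high dimension this limit is known to be unavoidable. In a fixed dimension $d$ there are two reasons to expect better. First, a cutting-plane method needs only $\tilde O(d)$ rounds when gradients are exact. Second, for convex minimization, linear speedup is known to continue down to $\tilde O(d^{1/3}(GD/\eps)^{2/3})$ rounds~\cite{resque}.

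We show that neither bound holds for min-max training with linear speedup. There are three results.
\begin{itemize}
\item For monotone operators, linear speedup needs $\tilde\Omega(\min\{T_0,d^{7/5}\})$ rounds (Theorem~\ref{thm:mono}). This determines the limit of linear speedup, up to logarithms, whenever $T_0\le d^{7/5}$. The bound covers all randomized algorithms and all compressors, and it extends to local steps.
\item For convex-concave losses, linear speedup needs $\tilde\Omega(\min\{T_0,d\})$ rounds (Theorem~\ref{thm:cc}). At accuracy $GD/\sqrt d$, minimization admits linear speedup with $d^{1/3}$ workers, while min-max problems admit it only with polylogarithmically many.
\item A new algorithm attains linear speedup in $\tilde O(d^2)$ rounds, with no dependence on $L$ and logarithmic dependence on $G$ (Theorem~\ref{thm:upper}). The exponent $7/5$ therefore cannot be raised above $2$.
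\end{itemize}

Section~\ref{sec:pre} fixes the model and reviews earlier work. Section~\ref{sec:method} gives the algorithm and Section~\ref{sec:lower} the lower bounds. The proofs are in the appendix.

\section{Notations and Related Work}\label{sec:pre}

Norms are Euclidean, and $\|a\|_\Sigma^2=a^\top\Sigma a$. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Omega$ hide logarithmic factors. We assume $d\ge2$ and $\eps\le GD$.

\subsection{Min-Max Problems}

Following~\cite{gidel}, we describe a game by an operator $F:\R^d\to\R^d$ that stacks the players' gradients. For a zero-sum loss $\mathcal L(\theta,\phi)$ we have $w=(\theta,\phi)$ and $F=(\nabla_\theta\mathcal L,-\nabla_\phi\mathcal L)$. Let $\Omega$ be the ball of radius $D$ about the origin. The error of $\hat w\in\Omega$ is
\[
\Gap(\hat w)=\sup_{w\in\Omega}\ip{F(w)}{\hat w-w}.
\]
For monotone $F$ we have $\Gap(\hat w)\le 2D\|F(\hat w)\|$. Lower bounds for the gap thus also apply to finding stationary points in $\Omega$.

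\subsection{Distributed Training}

An algorithm runs for $T\ge1$ rounds. In each round it chooses $M$ points of $\R^d$, as arbitrary functions of the past and of its own randomness. Each worker returns one stochastic gradient, of variance at most $\sigma^2$, at one of these points. The algorithm \emph{reaches accuracy $\eps$} if, on every admissible instance, its output $\hat w\in\Omega$ has $\Gap(\hat w)\le\eps$ with probability at least $2/3$.

Order $\sigma^2D^2/\eps^2$ samples are necessary~\cite{ny}. We define the \emph{overhead}
\[
S=\max\Big\{1,\ \frac{MT\eps^2}{\sigma^2D^2}\Big\},
\]
and say that the algorithm has \emph{linear speedup} if $S=\tilde O(1)$. The better of mini-batch extragradient~\cite{jnt} and mini-batch gradient descent-ascent~\cite{njls} takes
\begin{equation}\label{eq:mb}
O\big(T_0+\sigma^2D^2/(M\eps^2)\big)
\end{equation}
rounds. Dimension-free rates and lower bounds with local steps are studied in~\cite{wood,bsg,novo}.

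\subsection{Parallel Optimization in Finite Dimension}

Nemirovski~\cite{nem94} began the study of parallel oracle complexity. In the Euclidean setting, his construction proves a lower bound of $T$ rounds in dimension about $T^3$~\cite{bs,dg}. Bubeck et al.~\cite{bjlls} reduced the dimension to about $T^2$ by adding a ``wall'' function, a version of which we use. These bounds allow polynomial overhead, but they do not exceed $\sqrt d$. For minimization, randomized smoothing beats mini-batching beyond that point~\cite{dbw,bjlls}, and Carmon et al.~\cite{resque} obtain the bound quoted above with near-optimal sample complexity.

Our oracles release information only on rare events, as in the lower bounds of Arjevani et al.~\cite{arj}. We also use the Gaussian conditioning argument from matrix-vector query complexity~\cite{ser}.

\subsection{Cutting Planes with Noise}

The center-of-gravity method~\cite{levin} makes $\tilde O(d)$ cuts, and accuracy certificates~\cite{nor} extend cutting-plane methods to monotone operators. Estimating every cut to full accuracy gives overhead $\tilde O(d)$. Marsden et al.~\cite{marsden} remove this overhead in convex minimization when the noise is isotropic. Theorem~\ref{thm:mono} shows that, for monotone operators under a variance bound alone, no method with $\tilde O(d)$ rounds can remove it entirely.

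\section{The Proposed Method}\label{sec:method}

\subsection{Algorithm}

The server keeps a log-concave density on $\Omega$ and queries its mean. If the gradient is large relative to the covariance, a rough estimate is enough to cut off a constant fraction of the mass. Otherwise the server tilts the density, as in continuous exponential weights~\cite{be}, and the noise averages out over many tilts. Set
\[
\tau^2=\max\Big\{\eps^2,\frac{\eps\sigma D}{\sqrt M}\Big\},\quad \eta=\frac{\eps}{24000\,\tau^2},\quad \iota=1+\log\frac{48GD}{\eps},\quad n_1=\Big\lceil\frac{8d\iota}{\eta\eps}\Big\rceil,\quad n_2=\lceil30d\iota\rceil .
\]

The routine $\mathrm{Est}(w,\alpha)$ is the median-of-means estimator~\cite{ny}. It forms $O(\log n_1)$ batch means, each from $\lceil 90\sigma^2/\alpha^2\rceil$ samples, and returns one that is within $2\alpha/3$ of more than half of them. By the Chebyshev and Hoeffding inequalities, its error exceeds $\alpha$ with probability at most $1/(20(n_1+n_2))$. A request for $b$ samples takes $\lceil b/M\rceil$ rounds.

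\begin{algorithm}[h]
\caption{Tilt or Cut}\label{alg}
\begin{algorithmic}[1]
\STATE set $q(y)=\mathbf 1[y\in\Omega]\exp(-d\|y\|^2/(2D^2))$ and $\mathcal T=\mathcal C=\emptyset$
\FOR{$t=1,2,\dots$, until $|\mathcal T|=n_1$ or $|\mathcal C|=n_2$}
\STATE let $w_t$ and $\Sigma_t$ be the mean and covariance of the density proportional to $q$
\IF{$\|\mathrm{Est}(w_t,\tau\sqrt d/D)\|_{\Sigma_t}\ge20\tau$}
\STATE set $g_t=\mathrm{Est}(w_t,\tau/(2D))$ and add $t$ to $\mathcal C$
\STATE multiply $q(y)$ by $\mathbf 1[\ip{g_t}{w_t-y}\ge-3\tau]$
\ELSE
\STATE let $g_t$ be the mean of $\lceil\sigma^2D^2/(d\tau^2)\rceil$ fresh samples at $w_t$, and add $t$ to $\mathcal T$
\STATE multiply $q(y)$ by $\exp(\eta\ip{g_t}{w_t-y})$
\ENDIF
\ENDFOR
\STATE set $\ell_0(y)=\frac1{n_1}\sum_{t\in\mathcal T}\ip{g_t}{w_t-y}-\frac\eps2$, and $\ell_t(y)=\ip{g_t}{w_t-y}+2\tau$ for $t\in\mathcal C$
\STATE find probability weights $\lambda$ on $\{0\}\cup\mathcal C$ that minimize $\max_{y\in\Omega}\sum_j\lambda_j\ell_j(y)$
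\STATE return $\hat w=\frac{\lambda_0}{n_1}\sum_{t\in\mathcal T}w_t+\sum_{t\in\mathcal C}\lambda_tw_t$
\end{algorithmic}
\end{algorithm}

\subsection{Coding Strategy}

The algorithm needs only unbiased messages of variance $O(\sigma^2)$. A worker may therefore round each coordinate stochastically to a multiple of $\sigma/\sqrt d$, in the manner of QSGD~\cite{qsgd}. This adds at most $\sigma^2/4$ to the variance. With a prefix code for the integers, the message has expected length $O(d\log(2+G/\sigma))$ bits, by Jensen's inequality. Only constants change in the bound below.

\subsection{Convergence Analysis}

An instance is admissible if it satisfies the following assumptions. They are those of~\cite{dqgan}, with pseudomonotonicity strengthened to monotonicity. Our lower bounds therefore hold in that setting too.

\begin{ass}\label{a1}
$F$ is $L$-Lipschitz, and $\|F(w)\|\le G$ for all $w$.
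\end{ass}
\begin{ass}
A query at $w$ returns, using fresh randomness, a vector $g$ with $\E g=F(w)$ and $\E\|g-F(w)\|^2\le\sigma^2$, where $\sigma>0$.
\end{ass}
\begin{ass}\label{a3}
$\ip{F(w)-F(w')}{w-w'}\ge0$ for all $w,w'$.
\end{ass}

The key lemma says that the tilts and cuts together form a certificate.

\begin{lem}\label{lem:cert}
With probability at least $2/3$, Algorithm~\ref{alg} ends with $|\mathcal T|=n_1$, and every $y\in\Omega$ satisfies $\min_j\ell_j(y)\le0$ and
\begin{equation}\label{eq:true}
\frac1{n_1}\sum_{t\in\mathcal T}\ip{F(w_t)}{w_t-y}\le\ell_0(y)+\eps,\qquad \ip{F(w_t)}{w_t-y}\le\ell_t(y)\quad(t\in\mathcal C).
\end{equation}
\end{lem}

\begin{thm}\label{thm:upper}
Under Assumptions~\ref{a1}--\ref{a3}, Algorithm~\ref{alg} reaches accuracy $\eps$ in
\[
T=\tilde O\Big(\frac{\sigma^2D^2}{M\eps^2}+\frac{d\,\sigma D}{\eps\sqrt M}+d\Big)\le\tilde O\Big(\frac{\sigma^2D^2}{M\eps^2}+d^2\Big)
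\]
rounds.
\end{thm}

\section{Lower Bounds}\label{sec:lower}

\subsection{Main Results}

\begin{thm}\label{thm:mono}
There are absolute constants $C,c$ such that every algorithm with overhead $S$ that reaches accuracy $\eps$ under Assumptions~\ref{a1}--\ref{a3} has
\[
T\ge(CS\log d)^{-c}\,\min\Big\{T_0,\ \frac{\sigma^2D^2}{\eps^2},\ d^{7/5}\Big\}.
\]
\end{thm}

\begin{thm}\label{thm:cc}
If the algorithm is required to succeed only when $F$ comes from a convex-concave loss, then
\[
T\ge\frac{c}{S^5\log d}\,\min\Big\{T_0,\ \frac{\sigma^2D^2}{\eps^2},\ d\Big\}.
\]
\end{thm}

The term $\sigma^2D^2/\eps^2$ is unavoidable, because $T\le S\sigma^2D^2/\eps^2$ by definition. Combining Theorems~\ref{thm:upper} and~\ref{thm:mono} with~\eqref{eq:mb} gives the following.

\begin{cor}
Suppose $1\le T_0\le\sigma^2D^2/\eps^2$. The fewest rounds compatible with linear speedup lie between $\tilde\Omega(\min\{T_0,d^{7/5}\})$ and $\tilde O(\min\{T_0,d^2\})$. In particular, if $T_0\le d^{7/5}$, then linear speedup is possible with $\sigma^2D^2/(\eps^2T_0)$ workers and, up to logarithms, with no more.
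\end{cor}

For the comparison with minimization, take $\sigma=G$, $\eps=GD/\sqrt d$ and $L\ge G\sqrt d/D$. One worker needs $\Theta(d)$ rounds for either problem. With $M\le d^{1/3}$ workers, convex minimization takes $\tilde O(d/M)$ rounds~\cite{resque}. For convex-concave losses, Theorem~\ref{thm:cc} with $S=\max\{1,MT/d\}$ gives $T=\tilde\Omega(d/M^{5/6})$.

Local steps do not avoid these bounds.

\begin{cor}\label{cor:local}
Let each worker make $H$ adaptive queries per round, and define $S$ with $MHT$ in place of $MT$. If $M\ge(CS\log d)^c$, then Theorems~\ref{thm:mono} and~\ref{thm:cc} remain true, with the factor $(CS\log d)^{-c}$ in both.
\end{cor}

\subsection{A Monotone Selection Rule}

Nemirovski's function is a maximum of $K$ affine pieces. It orders them by offsets of relative size $1/K$, so perturbations of that size break the order. We use a rule that tolerates far larger perturbations: select the \emph{first} piece that is within a random margin of the maximum.

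Let $f_1,\dots,f_K$ be an ordered list of functions, with $K\ge3$, and let $0<\beta\le1$. Draw $u$ uniformly from $[0,1]$ and $V_1,\dots,V_K$ uniformly from $[1/K,1+1/K]$, all independently. Define the \emph{scores} and the selected index by
\[
s_j(w)=f_j(w)-\beta\log V_j,\qquad \bar s(w)=\max_js_j(w),\qquad J(w)=\min\{j:s_j(w)\ge\bar s(w)-u\}.
\]
Note that $|s_j-f_j|\le\beta\log K$. If $\mathcal I$ is a set of indices later than $j$, then
\begin{equation}\label{eq:late}
\Pr\nolimits_u[J\in\mathcal I]\le\Big(\max_{i\in\mathcal I}s_i-\max_{i\le j}s_i\Big)_+ ,
\end{equation}
however large $\mathcal I$ is.

\begin{lem}\label{lem:sel}
Let the $f_j$ be convex, with $L_0$-Lipschitz gradients of norm at most $G_0$.
\begin{enumerate}
\item[(a)] The operator $F(w)=\E\nabla f_{J(w)}(w)$ is monotone.
\item[(b)] With independent randomness at $\theta$ and $\phi$, the loss
\[
\mathcal L(\theta,\phi)=\Pr[J(\theta)\le J(\phi)]+\E\bar s(\theta)-\E\bar s(\phi)
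\]
is convex-concave. Writing $I(\theta,j)=\arg\max_i\{s_i(\theta)+\mathbf 1[i\le j]\}$, its operator is
\begin{equation}\label{eq:sadop}
F(\theta,\phi)=\E\big(\nabla f_{I(\theta,J(\phi))}(\theta),\ \nabla f_{I(\phi,J(\theta)-1)}(\phi)\big).
\end{equation}
\item[(c)] Both operators are $O(L_0+G_0^2/\beta)$-Lipschitz.
\end{enumerate}
\end{lem}

The loss in (b) is a game of timing~\cite{karlin}: each player wants the later index. With random affine pieces it gives a chain of length nearly $d$, which leads to Theorem~\ref{thm:cc}.

To go beyond $d$, we reuse the same coordinates in about $d^{2/5}$ stages, each a chain of length nearly $d$. The stages do not interfere near the graph of a hidden matrix $B$, and a wall hides them away from that graph. The parts of the gradient that directly reveal $B$ are small. An unbiased oracle can therefore withhold them almost always, at little cost in variance.

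\section{Conclusion}

Mini-batching is an optimal way to obtain linear speedup for monotone problems until its number of rounds reaches $d^{7/5}$, and it can be improved once that number exceeds $d^2$. We have not determined the exponent between these values, nor whether convex-concave losses alone force more than $d$ rounds. The powers of $S\log d$ are large and were not optimized. The hard oracles use the full freedom of the variance assumption, so Gaussian noise may behave differently. Algorithm~\ref{alg} computes moments of log-concave densities, and we make no claim about its practical cost.

\begin{thebibliography}{99}\small
\bibitem{qsgd} D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
\bibitem{arj} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
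\bibitem{bs} E. Balkanski, Y. Singer. Parallelization does not accelerate convex optimization. arXiv:1808.03880.
\bibitem{masha} A. Beznosikov, P. Richt\'arik, M. Diskin, M. Ryabinin, A. Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. NeurIPS, 2022.
\bibitem{bsg} A. Beznosikov, V. Samokhin, A. Gasnikov. Distributed saddle-point problems: Lower bounds, near-optimal and robust algorithms. arXiv:2010.13112.
\bibitem{bl} H. Brascamp, E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. J. Funct. Anal., 1976.
\bibitem{be} S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. COLT, 2015.
\bibitem{bjlls} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
\bibitem{resque} Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.
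\bibitem{dqgan} X. Chen, S. Yang, L. Shen, X. Pang. A distributed training algorithm of generative adversarial networks with quantized gradients. arXiv:2010.13359.
\bibitem{dg} J. Diakonikolas, C. Guzm\'an. Lower bounds for parallel and randomized convex optimization. COLT, 2019.
\bibitem{dbw} J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.
\bibitem{dr} C. Dwork, A. Roth. The Algorithmic Foundations of Differential Privacy. 2014.
\bibitem{gidel} G. Gidel, H. Berard, G. Vignoud, P. Vincent, S. Lacoste-Julien. A variational inequality perspective on generative adversarial networks. ICLR, 2019.
\bibitem{gan} I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.
\bibitem{jnt} A. Juditsky, A. Nemirovski, C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. Stochastic Systems, 2011.
\bibitem{karlin} S. Karlin. Mathematical Methods and Theory in Games, Programming, and Economics, vol.~2. 1959.
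\bibitem{levin} A. Levin. On an algorithm for the minimization of convex functions. Soviet Math. Doklady, 1965.
\bibitem{lv} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms, 2007.
\bibitem{marsden} A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. 2025.
\bibitem{nem94} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
\bibitem{njls} A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.
\bibitem{nor} A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.
\bibitem{ny} A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. 1983.
\bibitem{novo} K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641.
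\bibitem{ser} M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
\bibitem{ver} R. Vershynin. High-Dimensional Probability. 2018.
\bibitem{wood} B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:cert} and Theorem~\ref{thm:upper}}

We use two known facts.
\begin{enumerate}
\item[(F1)] A log-concave real variable $Z$ with mean $0$ and variance $1$ has density at most $1$, $\Pr[Z\ge0]\ge1/e$, and $\Pr[|Z|>t]\le e^{1-t}$~\cite{lv}. Hence $\Pr[Z>1/6]\ge1/5$. Also $\E|Z|^j\le e\,j!$, so $\log\E e^{\lambda Z}\le6\lambda^2$ for $|\lambda|\le1/2$.
\item[(F2)] A density proportional to a log-concave function times $e^{-d\|y\|^2/(2D^2)}$ has covariance at most $(D^2/d)I$~\cite{bl}. Applying this to all its linear tilts gives $\log\E e^{\ip{v}{y-\E y}}\le\|v\|^2D^2/(2d)$.
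\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
For $t\in\mathcal T$, the errors $\xi_t=g_t-F(w_t)$ are martingale differences with conditional second moment at most $d\tau^2/D^2$. Thus $\E\sup_{y\in\Omega}|\sum_{t\in\mathcal T}\ip{\xi_t}{w_t-y}|\le2\tau\sqrt{n_1d}\le n_1\eps/80$. By Markov's inequality and a union bound, with probability at least $0.7$ all calls to $\mathrm{Est}$ are accurate and
\begin{equation}\label{eq:noise}
\sup_{y\in\Omega}\Big|\sum_{t\in\mathcal T}\ip{\xi_t}{w_t-y}\Big|\le\frac{n_1\eps}8,\qquad \frac{D^2}d\sum_{t\in\mathcal T}\|\xi_t\|^2\le10n_1\tau^2 .
\end{equation}
Assume this event. It gives~\eqref{eq:true} directly.

We track the mass $\int q$. At a cut, (F2) gives $\|g_t\|_{\Sigma_t}\ge18\tau$, so by (F1) the logarithm of the mass drops by at least $1/5$. At a tilt, $\|F(w_t)\|_{\Sigma_t}\le21\tau$. Separate $F(w_t)$ from $\xi_t$ by Cauchy--Schwarz, and apply (F1) to the first and (F2) to the second. The logarithm of the mass grows by at most $3(42\eta\tau)^2+\eta^2\|\xi_t\|^2D^2/d$. At the end, therefore,
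\[
\log\frac{\int q}{\mathrm{vol}(\Omega)}\le6000\,n_1\eta^2\tau^2-\frac{|\mathcal C|}5=\frac{n_1\eta\eps}4-\frac{|\mathcal C|}5 .
\]

Let $y\in\Omega$ satisfy $\ell_t(y)\ge0$ for all $t\in\mathcal C$, and put $\kappa=\eps/(48GD)$. The set $y+\kappa(\Omega-y)$ survives every cut, because $2D\kappa\|g_t\|\le\tau$. By~\eqref{eq:noise}, the affine function $\ell_0+\eps/2$ has absolute value at most $3GD$ on $\Omega$, so $\ell_0\ge\ell_0(y)-\eps/8$ on this set. Integrating $q$ over the set gives
\[
\log\frac{\int q}{\mathrm{vol}(\Omega)}\ge-d\iota+n_1\eta\Big(\ell_0(y)+\frac{3\eps}8\Big).
\]
Since $d\iota\le n_1\eta\eps/8$, we obtain
\begin{equation}\label{eq:pot}
\ell_0(y)\le-|\mathcal C|/(5n_1\eta)\le0 .
\end{equation}
This proves $\min_j\ell_j\le0$ on $\Omega$.

A continuous monotone operator has a point $w^*\in\Omega$ with $\ip{F(w)}{w-w^*}\ge0$ on $\Omega$. This point has $\ell_t(w^*)\ge0$ for $t\in\mathcal C$, and $\ell_0(w^*)\ge-5\eps/8$. By~\eqref{eq:pot}, $|\mathcal C|\le\frac{25}8n_1\eta\eps\le\frac{25}8\cdot9d\iota<n_2$. So the loop ends with $|\mathcal T|=n_1$.
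\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:cert} and the minimax theorem, $\sum_j\lambda_j\ell_j\le0$ on $\Omega$. Monotonicity gives $\ip{F(y)}{w_t-y}\le\ip{F(w_t)}{w_t-y}$, so~\eqref{eq:true} yields $\Gap(\hat w)\le\eps$. Up to a factor $O(\log n_1)$, the number of rounds is at most
\[
n_1\Big(1+\frac{\sigma^2D^2}{Md\tau^2}\Big)+n_2\Big(1+\frac{\sigma^2D^2}{M\tau^2}\Big)=O(\iota)\Big(\frac{d\tau^2}{\eps^2}+\frac{\sigma^2D^2}{M\eps^2}+\frac{d\sigma^2D^2}{M\tau^2}\Big).
\]
Substituting $\tau$ gives the first bound. The second follows from $2ab\le a^2+b^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:sel}}

\textbf{(a)} For a score vector $s$, let $p_j=\Pr_u[J=j]$ and $P_j=p_1+\dots+p_j$. Then
\begin{equation}\label{eq:cdf}
P_j=\big(1+\max_{i\le j}s_i-\bar s\big)_+ .
\end{equation}
Define $p',P'$ likewise for a second vector $s'$. We claim that $\ip{p-p'}{s-s'}\ge0$. Adding a constant to all entries of $s$ or of $s'$ does not change this quantity, so assume both maxima equal $1$. Then $s_j\le P_j$, with equality when $p_j>0$, and the same holds for $s'$. With $\Delta_j=P_j-P'_j$ and $\Delta_0=\Delta_K=0$,
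\[
\ip{p-p'}{s-s'}\ge\sum_j(p_j-p_j')\Delta_j=\sum_j(\Delta_j-\Delta_{j-1})\Delta_j=\frac12\sum_j(\Delta_j-\Delta_{j-1})^2\ge0 .
\]
Apply this to $s(w)$ and $s(w')$ with the same $V$. Convexity of the $f_j$ gives $\ip{F(w)-F(w')}{w-w'}\ge\E\ip{p-p'}{s-s'}\ge0$.

\textbf{(b)} The function $h_j(\theta)=\max_i\{s_i(\theta)+\mathbf 1[i\le j]\}$ is convex, and by~\eqref{eq:cdf} it equals $P_j(\theta)+\bar s(\theta)$. Hence
\[
\mathcal L(\theta,\phi)=\E h_{J(\phi)}(\theta)-\E\bar s(\phi)=1+\E\bar s(\theta)-\E h_{J(\theta)-1}(\phi).
\]
The first form is convex in $\theta$, and the second is concave in $\phi$. The maximizers are almost surely unique, so differentiation gives~\eqref{eq:sadop}.

\textbf{(c)} The argument resembles the analysis of noisy thresholds in differential privacy~\cite{dr}. The law of $V_j$ gives, for all $h\in\R$ and $t>0$,
\begin{equation}\label{eq:haz}
\Pr[h\le s_j\le h+t]\le\frac t\beta\Big(\Pr[s_j\ge h]+\frac1K\Big).
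\end{equation}

Call $s_J-\bar s+u$ the overshoot. Fix $j$, a value $u>t$, and all scores other than $s_j$. Put $h=\max_{i\ne j}s_i-u$. If $J=j$ with overshoot at most $t$, then $h\le s_j\le h+t$ and all earlier scores are below $h$. When the earlier scores are below $h$, the event $s_j\ge h$ implies $J=j$. Summing~\eqref{eq:haz} over $j$ shows that the overshoot is at most $t$ with probability at most $t+2t/\beta$. In the same way, the maximizer $I(\theta,j)$ wins by at most $t$ with probability at most $2t/\beta$.

Now use the same randomness at two points $w,w'$, and take $t=2G_0\|w-w'\|$. If $J$ differs between them, the point with the earlier index has overshoot at most $t$. If $I(\cdot,j)$ differs, it wins by at most $t$. So all indices agree except with probability $O(G_0\|w-w'\|/\beta)$, and (c) follows. \qed

\section{Proof of Theorem~\ref{thm:cc}}

\subsection{The oracles}\label{app:oracle}

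Both lower bounds use the same kind of oracle. Write $F(w)=\sum_c\E Y_c(w)$ as a sum over at most four \emph{channels}, with $\E\|Y_c\|^2\le a_c^2\le\sigma^2/4$. At each query, channel $c$ is \emph{active} with probability $\pi_c=4a_c^2/\sigma^2$. The oracle returns the sum of $Y_c/\pi_c$ over the active channels, with all draws independent. It is unbiased, and its variance is at most $\sum_ca_c^2/\pi_c\le\sigma^2$.

A \emph{probe} is a query together with an active channel. We show the algorithm each $Y_c$ separately, and tell it the activity pattern in advance. The number $N_c$ of probes in channel $c$ depends only on the pattern, and
\begin{equation}\label{eq:count}
\E N_c\le4Sa_c^2D^2/\eps^2 .
\end{equation}

Each proof fixes the algorithm's coins and a pattern from an event of probability at least $0.9$. It then shows that, with probability at least $0.9$, a random instance is admissible and $\Gap(\hat w)>\eps$. By averaging, some admissible instance defeats the algorithm.

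Rescaling $w$ and $F$ preserves $LD^2/\eps$, $GD/\eps$ and $\sigma D/\eps$, so we may choose convenient values of $D$ and $\eps$. The operator ignores unused coordinates and vanishes on them.

\subsection{The instance}

Let $Q=\min\{T_0,\sigma^2D^2/\eps^2,d\}$, and put
\[
n=\lfloor d/2\rfloor,\qquad A=C_1S,\qquad \zeta=\frac1{100A},\qquad k=\Big\lfloor\frac{c_1Q}{S^5\log d}\Big\rfloor .
\]
Here $C_1$ is large, and then $c_1$ is small. We may assume that $k$ exceeds any fixed constant, since $T\ge1$. Suppose $T\le k/4$, and normalize $D=3\sqrt k$ and $\eps=1/3$.

Draw $v_1,\dots,v_k$ independently from $N(0,I_n/n)$, and let $\chi(\theta)=\sqrt{1+\|\theta\|^2/k}$. Apply Lemma~\ref{lem:sel}(b), with $\beta=\zeta/\log K$, to these $K=2k+2$ functions in order:
\begin{itemize}
\item the \emph{wall} $\chi(\theta)-4$;
\item the \emph{guards} $-1-A\ip{v_j}{\theta}$, for $j\le k$;
\item the \emph{links} $1-\ip{v_j}{\theta}$, for $j\le k$;
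\item the constant $1+1/A$.
\end{itemize}

Each channel samples the pair of gradients in~\eqref{eq:sadop}. Channel 1 keeps the components that come from links, and channel 2 keeps the others. Take $a_1=3$ and $a_2=3A$.

With probability at least $0.99$, the singular values of $(v_1,\dots,v_k)$ lie in $[1/2,2]$~\cite{ver}. Then the bounds $a_c$ are valid, $\|F\|\le3A$, and $F$ is $O(A^3\log d)$-Lipschitz. The instance is then admissible, by the choice of $k$. By~\eqref{eq:count} we may fix a pattern with $N_1=O(Sk)$ and $N:=N_1+N_2=O(SA^2k)$.

\subsection{Few links are exposed}

Treat the output $\hat w=(\hat\theta,\hat\phi)$ as a final probe. Index $j$ is \emph{exposed} in a round if either of the following holds:
\begin{itemize}
\item $v_j$ was returned in an earlier round;
\item one of the two points $\vartheta$ of a probe, in this or an earlier round, has $|\ip{v_j}{\vartheta}|>\zeta\chi(\vartheta)$.
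\end{itemize}

\emph{Exposure by correlation.} Let $E_j$ be the event that the second condition occurs no later than the round in which $v_j$ is first returned. There are at most $K^{2N}$ lists of returned indices. Fix one, and run the algorithm with the answers it prescribes. Each query then depends only on vectors returned in earlier rounds.

Order the indices by their first return, with those never returned last. Given the preceding vectors, $E_j$ has probability at most $\alpha=4(N+1)e^{-\zeta^2n/(2k)}$. So in the true run, at least $k/4$ of the $E_j$ occur with probability at most $K^{2N}2^k\alpha^{k/4}$. This is below $0.01$ for small $c_1$.

\emph{Exposure by return.} Consider a probe, and let $j_0$ be the first unexposed link in its round. At either point of the probe, every unexposed link has score within $\zeta(\chi+1)$ of $1$. Every unexposed guard has score at most $-1+\chi/100+\zeta$. Compare these with the constant when $\chi\le7$, and with the wall when $\chi>7$. It follows that an unexposed link never has the largest score, and that an unexposed guard is never selected as $I$.

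Let $s^\circ$ be the largest score up to and including link $j_0$. Then $s^\circ\ge1-8\zeta$. All guards precede $j_0$, so every link has score at most $1+(s^\circ+\zeta+1)/A+\zeta$. Hence no later score exceeds $s^\circ+3/A$. By~\eqref{eq:late}, both $J(\theta)$ and $J(\phi)$ are at or before link $j_0$, except with probability $6/A$. In that case each index $I$ is at or before link $j_0$, or has the largest score. So no unexposed link other than $j_0$ is returned.

Only channel 1 returns links. The expected number of unexposed links returned, other than the $j_0$ of each round, is thus at most $12N_1/A\le k/100$. It is at most $k/4$ with probability at least $0.96$.

With probability at least $0.9$, then, the instance is admissible and at most $k/4+T+k/4<k$ indices are ever exposed. Some $j$ therefore has $|\ip{v_j}{\hat\phi}|\le\zeta\sqrt{10}\le0.02$.

\subsection{The gap}

Choose $\theta^*$ with $\ip{v_j}{\theta^*}=1$ for all $j$ and $\|\theta^*\|\le2\sqrt k$. Then $J(\theta^*)=K$ almost surely, and $\theta^*$ minimizes $\E\bar s$. Let $w=(\theta,\phi)$ be the midpoint of $\hat w$ and $w^*=(\theta^*,\theta^*)\in\Omega$. By convexity and concavity,
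\[
\Gap(\hat w)\ge\ip{F(w)}{w-w^*}\ge\mathcal L(\theta,\theta^*)-\mathcal L(\theta^*,\phi)\ge\Pr[J(\phi)\ne K].
\]
Some link has value at least $0.49$ at $\phi$, so~\eqref{eq:late} gives $\Pr[J(\phi)=K]\le0.6$. Hence $\Gap(\hat w)\ge0.4>\eps$. \qed

\section{Proof of Theorem~\ref{thm:mono}}

\subsection{A lemma on Gaussian matrices}

We write $P_X$ for the orthogonal projection onto a subspace $X$, and $P_X^\perp=I-P_X$.

\begin{lem}\label{lem:gauss}
Let $B\in\R^{n\times p}$ have independent $N(0,1/n)$ entries. An adaptive procedure observes right products $Bx$ and at most $b$ left products $B^\top y$. At $N$ moments it names unit vectors $y_s$ and $\xi_s$, with $\xi_s$ orthogonal to all earlier right queries, and then queries $B\xi_s$. If $\sqrt b+\sqrt p\le\omega\sqrt n/10$, then
\[
\Pr\big[\,|\ip{y_s}{B\xi_s}|>\omega\ \text{for all }s\le N\big]\le2e^{-\omega^2nN/32}.
\]
\end{lem}

\begin{proof}
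Let $U$ and $X$ be the spans of the left and right queries so far. By rotational invariance, the conditional law of $P_U^\perp BP_X^\perp$ given the history is that of a fresh Gaussian matrix projected in the same way.

A new unit left direction $y\perp U$ therefore reveals $P_X^\perp B^\top y\sim N(0,P_X^\perp/n)$. Add an independent $N(0,P_X/n)$ vector to it. Collect the results as rows, and pad with independent rows. This gives a matrix $\Gamma\in\R^{b\times p}$ with independent $N(0,1/n)$ entries. Since $X$ only grows, $\|P_UB\xi_s\|\le\|\Gamma\xi_s\|$ at moment $s$.

On the event in the lemma, each $s$ has $|\ip{P_U^\perp y_s}{B\xi_s}|>\omega/2$ or $\|\Gamma\xi_s\|>\omega/2$. The first alternative has conditional probability at most $2e^{-\omega^2n/8}$. Since $\omega^2n\ge100$, it occurs at least $N/2$ times with probability at most $2^N(2e^{-\omega^2n/8})^{N/2}\le e^{-\omega^2nN/32}$.

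For the second alternative, let $\psi(\Gamma)$ be the maximum of $(\sum_{s\le N}\|\Gamma\xi_s\|^2)^{1/2}$ over all orthonormal families. If this alternative occurs at least $N/2$ times, then $\psi\ge\omega\sqrt{N/8}$. The function $\psi$ is $1$-Lipschitz in the Frobenius norm, and $\E\psi\le\sqrt N(\sqrt b+\sqrt p)/\sqrt n\le\omega\sqrt N/10$. Gaussian concentration~\cite{ver} bounds the probability by $e^{-\omega^2nN/32}$.
\end{proof}

\subsection{The instance}

Let $\Lambda=\lceil C_0S^2\log^2d\rceil$, where $C_0$ is large. Constants in $O(\cdot)$ do not depend on $C_0$. Put $Q=\min\{T_0,\sigma^2D^2/\eps^2,d^{7/5}\}$ and $m=\lfloor Q^{1/7}/2\rfloor$. If $m<\Lambda^{20}$, then $Q\le\Lambda^{141}$ and there is nothing to prove. Otherwise set
\[
r=m^2,\quad p=m^3\Lambda^6,\quad n=m^5,\quad k=\lfloor n\Lambda^{-20}\rfloor,\quad k_0=\lfloor k\Lambda^{-7}\rfloor,
\]
\[
\delta=\sqrt{\Lambda/p},\quad \rho=\Lambda\delta r,\quad \omega=\Lambda^{-3},\quad \beta=\Lambda^{-9}.
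\]
Then $n+p\le d$, $\rho\ge\Lambda$ and $kp\ge n$. Normalize $D=2\sqrt r$ and $\eps=1/40$. We show that $T\le rk_0/10$ rounds do not suffice. This proves the theorem, because $rk_0/10\ge Q\Lambda^{-28}$.

Draw, independently, a uniformly random orthonormal family $e_1,\dots,e_r\in\R^p$, a matrix $B$ as in Lemma~\ref{lem:gauss}, and vectors $z_{ij}\sim N(0,I_n/n)$ for $i\le r$ and $j\le k$. For $w=(x,y)\in\R^p\times\R^n$, write
\[
h=y-Bx,\qquad v_{ij}=Be_i+\sqrt k\,z_{ij},
\]
\[
W_i(x)=\max\Big\{\ip{a}{x}-\tfrac\rho2\|a\|^2:\ \|a\|\le1,\ |\ip{a}{e_l}|\le\delta\ \text{for }l\le i\Big\}.
\]
The function $W_i$ is a smooth variant of the wall in~\cite{bjlls}. It is convex and nonnegative. Its gradient is the maximizer $a$, which is $1/\rho$-Lipschitz in $x$.

The ordered list begins with the \emph{wall}
\[
f_0(w)=\Lambda^{-1}\sqrt{1+\|h\|^2+\|x\|^2/r}+W_r(x)/\rho .
\]
Next come \emph{stages} $i=1,\dots,r$. Stage $i$ consists of a \emph{gate} followed by $k$ \emph{links}:
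\[
f_i(w)=1-\ip{e_i}{x},\qquad f_{ij}(w)=1-\Lambda^{-1}-\ip{e_i}{x}-\ip{v_{ij}}{h}.
\]
The last function is the constant $1.1$. Let $F$ be the operator of Lemma~\ref{lem:sel}(a). Scores differ from function values by at most $\Lambda^{-8}$. We often use
\begin{equation}\label{eq:wall}
1,\quad \|h\|,\quad \|x\|/\sqrt r\quad\le\quad\Lambda f_0 .
\end{equation}

There are four channels.
\begin{itemize}
\item The \emph{wall channel} returns $\nabla f_0$ if $J$ is the wall. Take $a_1=3/\Lambda$.
\item The \emph{gate channel} draws $t$ uniformly from $(0,1]$ and returns $-\sum_ie_i\mathbf 1[q_i\ge t]$, where $q_i=\Pr[J(w)\text{ is gate }i]$. Take $a_2=1$.
\item The two \emph{link channels} return the $x$-part $B^\top v_{ij}-e_i$ and the $y$-part $-v_{ij}$, respectively, if $J$ is link $(i,j)$. Take $a_3=3\sqrt{kp/n}$ and $a_4=2\sqrt k$.
\end{itemize}
In all other cases a channel returns zero.

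Let $\mathcal V$ be the event that $\|B^\top B-I\|\le\omega$ and that all links satisfy $\|B^\top v_{ij}-e_i\|\le a_3$ and $\|v_{ij}\|\le a_4$. Standard Gaussian estimates~\cite{ver} give $\Pr[\mathcal V]\ge0.99$. On $\mathcal V$, all four bounds $a_c$ are valid, $\|F\|\le3\sqrt k$, and $F$ is $O(k\Lambda^9)$-Lipschitz. The instance is then admissible, because $rk\Lambda^9\le Q\Lambda^{-11}$. By~\eqref{eq:count} we may fix a pattern with
\begin{equation}\label{eq:Nc}
N_c\le\sqrt\Lambda\,r\,a_c^2\qquad(c=1,\dots,4).
\end{equation}

\subsection{An ideal run}

We run the algorithm against a modified oracle. The oracle keeps a \emph{current stage} $i$, initially $1$; a subspace $X\subseteq\R^p$, initially $\{0\}$; and a set of \emph{revealed} links, initially empty. To \emph{advance} is to add $e_i$ to $X$, mark all links of stage $i$ as revealed, and increase $i$ by one. The run is aborted if $i$ reaches $r$.

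The probes of a round are processed in a fixed order. A probe at $(x,y)$ is handled as follows.
\begin{enumerate}
\item Put $y_0=y-BP_Xx$. The \emph{test fails} if $|\ip{y_0}{B\xi}|>\omega\|y_0\|\|\xi\|$ for $\xi=P_X^\perp x$ or for $\xi=P_X^\perp e_i$. If it fails, add $x$ to $X$ and advance.
\item For a wall probe, add $x$ to $X$ and advance. For a gate probe with threshold $t$, advance $\lfloor3/(\Lambda t)\rfloor$ times.
\item Answer as the true oracle would, with three changes. Delete the stages after the current stage $i$, replace $W_r$ by $W_i$, and compute $\bar s$ without the unrevealed links.
\item For a link probe, if $J$ is an unrevealed link, reveal it. If $k_0$ links of the current stage are now revealed, advance.
\end{enumerate}
The space $X$ changes only with an advance, and $\dim X\le2r$.

\subsection{The ideal run agrees with the true run}

Let $\mathcal A$ be the event that the following bounds hold throughout the ideal run.
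\begin{enumerate}
\item[(A1)] If stage $i$ is current when a probe begins, then $|\ip{e_l}{a}|\le\delta\|a\|$ for all $l>i$ and $a\in\{x,B^\top h,\nabla W_i(x)\}$. The output, if there is one, has $|\ip{e_r}{\hat x}|\le\delta\|\hat x\|$.
\item[(A2)] When stage $l$ becomes current, $\|P_Xe_l\|\le\delta\sqrt{2r}$.
\item[(A3)] At every probe, each link that was unrevealed at the start of the round has $|\ip{z_{ij}}{h}|\le\sqrt{\Lambda/n}\,\|h\|$.
\end{enumerate}

Until it leaves stage $i$, the run does not use $e_l$ for $l>i$. Given the history, such an $e_l$ is uniform on the unit sphere orthogonal to $e_1,\dots,e_i$. So each inequality in (A1) fails with probability at most $2e^{-\Lambda/4}$. For (A2), apply the same bound to an orthonormal basis of $X$.

For (A3), delete link $(i,j)$ from the ideal run and keep all coins. The resulting run is independent of $z_{ij}$. It makes the same queries as the ideal run, up to and including the round in which that link is revealed. So each inequality in (A3) fails with probability at most $2e^{-\Lambda/2}$.

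There are polynomially many inequalities in $n$. Hence $\Pr[\mathcal A]\ge0.99$.

\begin{lem}\label{lem:values}
Assume $\mathcal V\cap\mathcal A$, and let $i$ be the current stage after step 1 of a probe. At this probe:
\begin{enumerate}
\item[(i)] the functions $W_l$ with $l\ge i$ have the same value and gradient;
\item[(ii)] every gate after stage $i$ has value within $\Lambda^{-10}f_0$ of $1$;
\item[(iii)] every link of a stage $l\ge i$ that was unrevealed at the start of the round has value $1-\Lambda^{-1}+O(\Lambda^{-2})f_0$.
\end{enumerate}
\end{lem}

\begin{proof}
By (A1), the maximizer for the stage at which the probe began satisfies all later constraints. This gives (i).

By (A3) and~\eqref{eq:wall}, $\sqrt k|\ip{z_{lj}}{h}|\le\Lambda^{-8}f_0$ for the links in (iii). If $l$ is later than the stage at which the probe began, then (A1) and~\eqref{eq:wall} bound both $|\ip{e_l}{x}|$ and $|\ip{Be_l}{h}|$ by $\Lambda^{-10}f_0$. This gives (ii), and it gives (iii) for such stages.

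It remains to treat stage $i$ when its test has passed. We must show that
\[
\ip{e_i}{x}+\ip{Be_i}{h}=O(\Lambda^{-2})f_0 .
\]
Split $e_i=e_\parallel+e_\perp$ along $X$ and $X^\perp$, and put $x_\perp=P_X^\perp x$. Then $h=y_0-Bx_\perp$. The test and $\mathcal V$ give $\|h\|^2\ge\frac12(\|y_0\|^2+\|x_\perp\|^2)$. Therefore
\[
\ip{e_\perp}{x}+\ip{Be_\perp}{h}=\ip{Be_\perp}{y_0}+\ip{e_\perp}{(I-B^\top B)x_\perp}=O(\omega\|h\|)=O(\Lambda^{-2})f_0 .
\]
By (A2), $|\ip{Be_\parallel}{h}|\le\Lambda^{-2}f_0$.

Since $e_1,\dots,e_{i-1}\in X$, the vector $e'=e_\parallel-\|e_\parallel\|^2e_i$ is orthogonal to $e_1,\dots,e_i$, and $\|e'\|\le\|e_\parallel\|$. The unit vectors in the directions $\pm e'$ are feasible in the definition of $W_i$. Hence $|\ip{e'}{x}|\le\|e'\|(W_i+\rho/2)\le\|e_\parallel\|\rho\Lambda f_0$. Finally,
\[
|\ip{e_\parallel}{x}|\le\delta\sqrt{2r}\,\rho\Lambda f_0+2r\delta^2\|x\|\le(\sqrt2\Lambda^{-3}+2\Lambda^{-4})f_0 .\qedhere
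\]
\end{proof}

We claim that, on $\mathcal V\cap\mathcal A$, each ideal answer equals the true answer with the same coins. Let $i$ be the stage in Lemma~\ref{lem:values}, and let $i'\ge i$ be the current stage in step 3. The wall is unchanged, by (i).

If $f_0>2$, all deleted or unrevealed scores are below the score of the wall, which comes first. They affect neither $\bar s$ nor $J$.

Suppose $f_0\le2$. These scores are now below the score of the constant, so $\bar s$ is unchanged. A deleted link is never selected, because its own gate precedes it and has a larger score. So the wall and link channels are unchanged, and so is $q_l$ for $l\le i'$.

For the remaining gates we show that $q_{i+\Delta}\le3/(\Lambda\Delta)$ for all $\Delta\ge1$. Stage $i$ has an unrevealed link, so (ii), (iii) and~\eqref{eq:late} give this for $\Delta=1$. For $\Delta\ge2$, the values of gates $i+1,\dots,i+\Delta$ differ by at most $\beta$. The last of them can have the highest score among them only if its variable $V$ is at most $e$ times the minimum of the other $\Delta-1$. This has probability at most $e(1/\Delta+1/K)\le2e/\Delta$, and the excess is at most $3\Lambda^{-8}$. So~\eqref{eq:late} again gives the bound.

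At a gate probe, every $l>i'$ has $l-i>3/(\Lambda t)$, and hence $q_l<t$. No deleted gate is returned, and the claim follows.

\subsection{The run advances fewer than $r/2$ times}

We bound the four sources of advances, using~\eqref{eq:Nc}.

\emph{Wall probes.} There are at most $9r\Lambda^{-3/2}$ of them.

\emph{Gate probes.} Each causes at most $\sum_{j\le r}3/(\Lambda j)$ advances in expectation. The expected total is $O(r\log r/\sqrt\Lambda)=O(r/\sqrt{C_0})$.

\emph{Revealed links.} Fix a round and a stage that is current during it. Consider the links of this stage that were unrevealed at the start of the round, and call the first of them the leader. There are at most $T+r$ leaders in the whole run.

Take a link probe answered in this round and stage, and suppose that $\mathcal V$ and (A1)--(A3) have held so far. This condition is decided before the probe's $u$ and $V$ are drawn. If $f_0>2$, none of these links is selected. If $f_0\le2$, their scores differ by at most $6\Lambda^{-8}$. By~\eqref{eq:late}, one of them other than the leader is selected with probability at most $6\Lambda^{-8}$.

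There are $O(\sqrt\Lambda\,rk)$ link probes, and each advance in step 4 uses $k_0$ reveals. On $\mathcal V\cap\mathcal A$, step 4 therefore causes at most $(T+r)/k_0\le r/9$ advances, plus a number with expectation $O(r/\sqrt\Lambda)$.

\emph{Failed tests.} Let $N=\lceil r/10\rceil$. Condition on all $e_i$ and on all gate thresholds. The \emph{label} of a probe records the outcome of its test, including which $\xi$ failed. It also records the index $J$ or the returned set of gates. The logarithm of the number of label sequences is $O(\sqrt\Lambda\,rk\log d+\sqrt\Lambda\,r^2)=O(nr\Lambda^{-19})$.

Fix a possible sequence with at least $N$ failures, and drive the ideal run by these labels. Let $E$ be the event that its first $N$ labelled failures are true failures. The links revealed in step 4 now form a fixed set of size at most $rk_0$.

Let $\mathbb Q$ be the law under which these links have $v_{ij}=\sqrt k\,z_{ij}$, with the mean $Be_i$ removed. Every other returned link belongs to a stage with $e_i\in X$. Under $\mathbb Q$, the run therefore uses $B$ only through right products with vectors of $X$, and through at most $N_1+N_3\le n\Lambda^{-13}$ left products. At a labelled failure, $y_0$ is known and $\xi\perp X$, and afterwards $\xi\in X$. Since $p\le n\Lambda^{-34}$, Lemma~\ref{lem:gauss} applies and gives $\mathbb Q(E)\le2\exp(-nr\Lambda^{-6}/320)$.

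Given $B$ with $\|B\|^2\le2$, the likelihood ratio of the original law to $\mathbb Q$ has second moment at most $\exp(2nrk_0/k)\le\exp(2nr\Lambda^{-7})$. Apply Cauchy--Schwarz and sum over label sequences:
\[
\Pr[\mathcal V\text{ and at least }N\text{ tests fail}]\le\sqrt2\exp\Big(nr\big(O(\Lambda^{-19})+\Lambda^{-7}-\Lambda^{-6}/640\big)\Big)\le0.01 .
\]

Now apply Markov's inequality to the two expectations above. For large $C_0$, with probability at least $0.9$, the events $\mathcal V$ and $\mathcal A$ hold and there are fewer than $r/2$ advances. In that case the ideal run is not aborted and coincides with the true run. By (A1), $|\ip{e_r}{\hat x}|\le\delta D\le0.02$.

\subsection{The gap}

Let $x^*=\sum_ie_i$ and $w^*=(x^*,Bx^*)\in\Omega$. At $w^*$ the gates vanish and the links are negative. Also $f_0(w^*)\le3/\Lambda$, because $W_r(x^*)\le\delta r$. In particular $F(w^*)=0$.

Let $w$ be the midpoint of $\hat w$ and $w^*$, and write $J=J(w)$. By convexity,
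\[
\Gap(\hat w)\ge\ip{F(w)}{w-w^*}\ge\E\big[f_J(w)-f_J(w^*)\big].
\]
The difference is zero when $J$ is the constant. Otherwise it is at least $0.08$, because $s_J\ge\bar s-1\ge0.1-\Lambda^{-8}$. Gate $r$ has value at least $0.49$ at $w$, so by~\eqref{eq:late} the constant is selected with probability at most $0.62$. Hence $\Gap(\hat w)\ge0.08\cdot0.38>\eps$. \qed

\section{Proof of Corollary~\ref{cor:local}}

Use the same instances. A query with no active channel returns zero. A round with local steps can therefore be simulated by $Z$ ordinary rounds, where $Z$ is the largest number of probes at any one worker in that round.

Let $\mu$ be the expected number of probes per worker per round, and put $\bar N=MT\mu$. Each worker's count is a sum of independent Bernoulli variables, so
\[
\E e^Z\le1+M(e^{2\mu}-1)\le(1+2M\mu)e^{2\mu}.
\]
By the Jensen and Markov inequalities, with probability at least $0.95$ the pattern allows a simulation in at most $40\bar N/M+20T\log(1+2\bar N)$ rounds.

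The two proofs use the pattern only through the probe counts and the number of rounds. So this quantity must exceed $T_1$, where $T_1=rk_0/10$ in Theorem~\ref{thm:mono} and $T_1=k/4$ in Theorem~\ref{thm:cc}. In both cases~\eqref{eq:count} gives $\bar N\le(CS\log d)^{c'}T_1$ for an absolute constant $c'$. When $M\ge80(CS\log d)^{c'}$, it follows that $T\ge T_1/(40\log(1+2\bar N))$, and $\log(1+2\bar N)=O(\log(Sd))$. \qed

\end{document}
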